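# Signal leakage in correlation-sharing: the exact worst-case exponent for Gaussian samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many null genes the correlation-sharing method of Tibshirani and Wasserman can call significant because they lie near a non-null gene. We use their one-sample Gaussian model and residual-correlation neighborhoods, with $m$ genes, $n$ samples, $n$ proportional to $\log m$, and a threshold above the noise level. Correlations between null and non-null genes are at most $\Delta$, and all other correlations are arbitrary. We find the exact exponential rate of the worst-case expected number of false positives per unit of signal. At the worst ratio $(\log m)/n$ this number is $b(\Delta)^{n+o(n)}$, where $b$ is an explicit algebraic function that increases from $1$ to $2/\sqrt3$. If the null genes are uncorrelated with the non-null genes, it is at most polynomial in $n$. The proofs rest on a packing inequality for Gaussian vectors with arbitrary covariance.

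## 1 Introduction

We study the false positives that arise when gene scores are averaged over correlated genes. Suppose that $m$ genes are measured on $n$ samples. The usual analysis thresholds one score per gene, as in Tusher et al. (2001). Tibshirani and Wasserman (2006) replace each score by its largest average over a correlation neighborhood. Zuber and Strimmer (2009) compare this proposal empirically with other scores that use correlation.

A null gene whose neighborhood contains a non-null gene inherits part of its score. We call this *leakage*. Tibshirani and Wasserman analyze their statistic when null genes are uncorrelated with all other genes. To allow some correlation, they modify the statistic with a cutoff that must be supplied. We determine how far the assumption can be weakened for the statistic without a cutoff.

The basic quantity is the number of genes whose nearest neighbor is a given gene. Stone (1977) bounded such counts in terms of the dimension alone, and the standard bound is the kissing number (Miller et al. 1997). The correlation-shared statistic is a centered Hardy–Littlewood maximal function, and Aldaz (2021) related kissing numbers to the best constants for such functions over all measures.

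In dimension $d$, the kissing number is at most $2^{(0.401+o(1))d}$ (Kabatiansky and Levenshtein 1978). It is at least $(2/\sqrt3)^{d+o(d)}\approx 2^{0.2075d}$ (Chabauty 1953, Shannon 1959, Wyner 1965). To our knowledge its true exponent is unknown. Nearest-neighbor counts for independent points were studied by Newman et al. (1983) and Radovanović et al. (2010).

Our points are Gaussian and arbitrarily dependent. We show that when there are at most exponentially many of them, the classical *lower* exponent for the kissing number is the sharp *upper* exponent for the expected count. We also find the exponent for each bound $\Delta$ on the null–non-null correlation and each limit of $(\log m)/n$. The idea is to add one fictitious sample. This converts the nearest-neighbor events into events of which only a few can occur together.

As an illustration, let gene 0 be the only non-null gene, and let the other genes have residuals

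$$\varepsilon_i=0.5\,\varepsilon_0+\sqrt{0.75}\,Z_i,$$

with independent standard normal $Z_i$. Suppose that $n\sim C\log m$. If $C>18.8$, nearly every null gene has gene 0 as its nearest neighbor, and so receives half of its score. If $C<18.7$, only a vanishing fraction do. Our results show that the second statement holds for *every* correlation matrix in which the correlations with gene 0 are at most $0.5$.

Section 2 gives the definitions and Section 3 states the results. Section 4 analyzes the extremal example. The upper bounds are proved in Section 5, and Section 6 discusses resampling and the limits of the results.

## 2 Correlation sharing and leakage

The $n$ samples are independent $N(\beta,\Sigma)$ vectors in $\mathbb R^m$. Here $\Sigma=(\rho(i,j))$ is a correlation matrix, possibly singular. The null genes $\mathcal N$ have $\beta_i=0$, and the non-null genes $\mathcal P$ have $\beta_i>0$.

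Let $T_i$ be the sample mean of gene $i$, and let $\hat\rho(i,j)$ be the sample correlation of the residuals. As in Section 6 of Tibshirani and Wasserman (2006), put

$$U_i=\max_\rho\ \frac1{|C_\rho(i)|}\sum_{j\in C_\rho(i)}T_j,\qquad C_\rho(i)=\{j:\hat\rho(i,j)\ge\rho\}.$$

The number of false positives at threshold $c$ is $V=\#\{i\in\mathcal N:U_i>c\}$.

For a collection of genes with a distinguished gene 0, let

$$D=\#\{i\neq0:\ \hat\rho(i,l)<\hat\rho(i,0)\text{ for all }l\notin\{0,i\}\}.$$

Let $H(m,n,\Delta)$ be the supremum of $\mathbb ED$ over all collections of at most $m$ genes with $\rho(i,0)\le\Delta$ for every $i\ne0$.

We use the following coordinates. Put $d=n-1$ and choose unit vectors $v_i$ with Gram matrix $\Sigma$. The residual vectors can be written as $x_i=Gv_i\in\mathbb R^d$, where $G$ has independent standard normal entries and is independent of $T$. The sample correlations are the cosines of the angles between the $x_i$.

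Write $x_0=\sqrt d\,\xi e_0$ with $|e_0|=1$ and $\xi>0$. If $\lambda_i=\rho(i,0)\in(-1,1)$, write $v_i=\lambda_iv_0+\sqrt{1-\lambda_i^2}\,w_i$, where $w_i$ is a unit vector orthogonal to $v_0$. Then $x_i$ is a positive multiple of

$$\mu_ie_0+Gw_i/\sqrt d,\qquad \mu_i=\xi\lambda_i/\sqrt{1-\lambda_i^2},\tag{1}$$

and the family $(Gw_i)$ is independent of $x_0$.

Let $h_i$ be the $e_0$-coordinate of $Gw_i/\sqrt d$, and let $r_i$ be the length of its remaining part. For every $i$, the triple $(\xi,h_i,r_i)$ has the same law $\pi$. Its components are independent, with laws $\chi_d/\sqrt d$, $N(0,1/d)$ and $\chi_{d-1}/\sqrt d$. Thus $\pi$ satisfies the large deviation principle with speed $d$ and rate

$$R(\xi,h,r)=I(\xi)+\tfrac12h^2+I(r),\qquad I(s)=\tfrac12(s^2-1)-\log s .$$

## 3 Residual correlation between null and non-null genes

We make two assumptions.

**Assumption (A1):** $n,m\to\infty$ and $(\log m)/n\to\gamma\in(0,\infty)$. The threshold $c>0$ is fixed, with $c^2>16\gamma$.

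**Assumption (A2):** For a fixed $\Delta\in[0,1]$, we have $\rho(i,j)\le\Delta$ whenever $i\in\mathcal N$ and $j\in\mathcal P$.

Nothing is assumed about correlations within $\mathcal N$ or within $\mathcal P$. When $\Delta=1$, (A2) is no restriction. The condition on $c$ ensures that the event

$$\Omega=\{\max_j|T_j-\beta_j|<c/2\}\quad\text{satisfies}\quad \mathbb P(\Omega^c)\le2me^{-nc^2/8}=o(1/m).\tag{2}$$

In particular, thresholding $T_i$ at $c$ gives $o(1)$ expected false positives.

For $\mu>0$ and $0<\alpha<\pi/2$, define

$$J_\theta(\mu,\alpha)=\frac12\left\{\log(1+\theta)-\frac{\mu^2\theta^2}{(1+\theta)(\cot^2\alpha-\theta)}\right\},\qquad J(\mu,\alpha)=\max_{0<\theta<\cot^2\alpha}J_\theta(\mu,\alpha).$$

The maximum is attained and is positive. Put $\Lambda(\gamma,0)=0$, and for $\Delta>0$ put

$$\Lambda(\gamma,\Delta)=\sup\Big[\min\{\gamma,J(\mu,\alpha)\}-R(\xi,h,r)\Big].\tag{3}$$

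The supremum is over $0<\lambda<\Delta$, $\xi>0$, $r>0$ and $h>-\mu$, where

$$\mu=\xi\lambda/\sqrt{1-\lambda^2},\qquad\cot\alpha=(\mu+h)/r.$$

Taking $(\xi,h,r)=(1,0,1)$ shows that $\Lambda>0$ when $\Delta>0$. If $\Delta<1$, allowing $\lambda=\Delta$ does not change (3), since we can increase $\xi$ slightly and keep $\mu$ fixed.

**THEOREM 1.** Assume (A1), and write $\Lambda=\Lambda(\gamma,\Delta)$. Then $H(m,n,\Delta)=e^{n\Lambda+o(n)}$. Moreover:

(a) Uniformly over all $(\beta,\Sigma)$ satisfying (A2),
$$\mathbb EV\le e^{n\Lambda+o(n)}\sum_j\frac{\beta_j}{c}+o(1).$$

(b) There are $(\beta,\Sigma)$ satisfying (A2), with a single non-null gene of mean $3c$, for which $\mathbb EV\ge e^{n\Lambda-o(n)}$. In these examples, thresholding $T_i$ at $c$ makes no errors with probability tending to one.

The next result gives the largest value of the exponent. It also locates the point at which one gene can carry almost all the others over the threshold.

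**THEOREM 2.** Let $0<\Delta\le1$ and $\nu=\Delta^2/(1-\Delta^2)\in(0,\infty]$.

(a) We have $\Lambda(\gamma,\Delta)\le\log b(\Delta)$, with equality for all sufficiently large $\gamma$. Here $b(1)=2/\sqrt3$, and for $\Delta<1$,
$$b(\Delta)^2=\frac{8(z+1)(3z^2+6z+2)}{(2z+1)(3z+4)^2},\quad\text{where $z>0$ solves}\quad\frac{2z^2(z+1)}{3z^2+6z+2}=\nu.\tag{4}$$
The function $b$ is continuous and increasing, and $\log b(\Delta)\sim\Delta/4$ as $\Delta\to0$.

(b) Assume (A1), and let
$$\gamma_0(\Delta)=\frac12\max_{0<\theta<\nu}\left\{\log(1+\theta)-\frac{\theta^2}{(1+\theta)(1-\theta/\nu)}\right\}.$$
If $\gamma<\gamma_0(\Delta)$, the examples in Theorem 1(b) can be chosen so that $V/m\to1$ in probability. If $\gamma>\gamma_0(\Delta)$, then $\Lambda(\gamma,\Delta)<\gamma$. In that case $\mathbb EV/m\to0$ under (A2) whenever $\sum_j\beta_j$ is bounded.

Table 1 gives some values.

| $\Delta$ | 0.2 | 0.5 | 0.8 | 1 |
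|---|---|---|---|---|
| $b(\Delta)$ | 1.044 | 1.092 | 1.130 | 1.155 |
| $1/\gamma_0(\Delta)$ | 73 | 18.8 | 10.6 | 8.16 |

*Table 1: The largest growth rate of leakage per sample, and the value of $n/\log m$ above which one gene can affect almost all the others.*

Thus any fixed positive correlation between null and non-null genes permits exponentially large leakage. Correlation among the null genes alone does not.

**THEOREM 3.** Assume (A1), and suppose that $\rho(i,j)=0$ for all $i\in\mathcal N$ and $j\in\mathcal P$. Then, uniformly over $\beta$ and the remaining correlations,
$$\mathbb EV\le C_\gamma\,n(\log m)^3\sum_j\frac{\beta_j}c+o(1).$$

## 4 Example: a star-shaped pathway

Here we prove the lower bounds. Let gene 0 have mean $3c$, and let all other genes be null. If gene $i$ is counted by $D$, then $\{i,0\}$ is one of its neighborhoods. On $\Omega$ it therefore has $U_i\ge(T_i+T_0)/2>c$. Since $T$ is independent of the residuals,

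$$V\ge D\ \text{ on }\Omega,\qquad \mathbb EV\ge\mathbb P(\Omega)\,\mathbb ED.\tag{5}$$

Thresholding $T_i$ makes no errors on $\Omega$. When $\Delta=0$, take $\Sigma$ to be the identity. Then $\mathbb ED=1$ by symmetry, which gives the required bound.

Now let $0<\lambda<\Delta$. The *star* has $N$ null genes with $\lambda_i=\lambda$ and orthonormal $w_i$. Condition on $x_0$ and $x_i$, and suppose that the angle $\alpha$ between them is less than $\pi/2$. Another null gene $l$ has the direction of a $N(\sqrt d\,\mu e_0,I_d)$ vector.

Split this vector into its component $Y_1$ along $x_i$ and the remainder $Y_\perp$. If $\hat\rho(i,l)\ge\hat\rho(i,0)$, then $Y_1^2\tan^2\alpha\ge|Y_\perp|^2$. For $0<\theta<\cot^2\alpha$, the conditional probability of this event is at most

$$\mathbb E\exp\Big\{\frac\theta2\big(Y_1^2\tan^2\alpha-|Y_\perp|^2\big)\Big\}=\Big(\frac{1+\theta}{1-\theta\tan^2\alpha}\Big)^{1/2}e^{-dJ_\theta(\mu,\alpha)}.\tag{6}$$

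Fix a point $(\lambda,\xi,h,r)$ in (3). Put $g=\min\{\gamma,J(\mu,\alpha)\}$ and take $0<\eta<g/2$. Use a star with $N=\lfloor e^{d(g-2\eta)}\rfloor$, which is less than $m$ for large $n$. Let the remaining null genes be copies of gene $N$.

Take the maximizing $\theta$ in (6). On a small neighborhood of $(\xi,h,r)$, the right side of (6) is $O(e^{-d(g-\eta)})$. By the union bound, a gene $i<N$ whose triple falls in this neighborhood is counted by $D$ with conditional probability tending to one. The neighborhood has $\pi$-probability at least $e^{-dR(\xi,h,r)-o(d)}$. Hence

$$\mathbb ED\ge\exp\{d(g-R(\xi,h,r)-2\eta)-o(d)\}.$$

We now let $\eta\to0$ and let the point approach the supremum in (3), both sufficiently slowly. This gives $H\ge e^{n\Lambda-o(n)}$, and (5) gives Theorem 1(b).

Finally, suppose that $\gamma<\gamma_0(\Delta)$. Choose $\lambda<\Delta$ with $\gamma<\gamma_0(\lambda)$, and use the star with $N=m-1$. The triple $(\xi,h_i,r_i)$ tends in probability to $(1,0,1)$, where $J=\gamma_0(\lambda)$. By (6) and the union bound, each null gene is counted with probability tending to one. Thus $D/m\to1$ in probability, and (5) proves the first half of Theorem 2(b).

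## 5 Asymptotic Analysis

In this section we show that no correlation matrix has a larger exponent than the best star. We first reduce false positives to nearest neighbors, using the random thinning argument of Clarkson and Shor (1989).

**LEMMA 1.** Under (A1) and (A2),
$$\mathbb EV\le2e(1+\log m)\,H(m,n,\Delta)\sum_j\frac{\beta_j}c+o(1).$$
Under the assumption of Theorem 3, the supremum defining $H$ may be restricted to collections with $\rho(i,0)=0$ for all $i\neq0$.

**PROOF of Lemma 1.** For $i\in\mathcal N$ and $j\in\mathcal P$, let
$$k_{ij}=\#\{l\in\mathcal N:\hat\rho(i,l)\ge\hat\rho(i,j)\}.$$
This count includes $i$. Any neighborhood of $i$ that contains $j$ has at least $k_{ij}$ members. On $\Omega$ we therefore have $U_i\le c/2+\sum_j\beta_j/k_{ij}$, and so
$$V\le\frac2c\sum_{j\in\mathcal P}\beta_j\sum_{i\in\mathcal N}\frac1{k_{ij}}.$$

Fix $j$ and let $M_k=\#\{i:k_{ij}\le k\}$. Keep gene $j$, and keep each null gene independently with probability $1/k$. A gene with $k_{ij}\le k$ is kept, and has $j$ as its strict nearest neighbor among the kept genes, with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. Hence $\mathbb EM_k\le ekH$. It follows that
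$$\mathbb E\sum_i\frac1{k_{ij}}=\sum_{k=1}^{m-1}\frac{\mathbb EM_k}{k(k+1)}+\frac{\mathbb EM_{m-1}}m\le eH(1+\log m).$$
By (2), the event $\Omega^c$ contributes $o(1)$. $\blacksquare$

### 5.1 Adding One Sample

The next lemma is the packing inequality. Its bound depends neither on the number of vectors nor on their correlations.

**LEMMA 2.** Let $w_1,\dots,w_N$ be unit vectors, let $G$ be a standard Gaussian matrix with $d$ rows, and write $Gw_i=(P_i,Y_i)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $K\subset\mathbb R^k\times[0,\infty)$ be a Borel set such that $(p,s)\in K$ implies $(p,s')\in K$ for $0\le s'\le s$. Fix $x\in\mathbb R^k$ and put
$$q_i=\mathbb P\big((P_l,|Y_l|)\notin K\text{ for all }l<i\ \big|\ P_i=x,\ Y_i=0\big).$$
Suppose that $\epsilon>0$ and a Borel set $S\subset\mathbb R^k\times[0,\infty)$ satisfy
$$(p'+\kappa(x-p),\,s')\in K\quad\text{for all }(p,s),(p',s')\in S\text{ and }\kappa\in[-\epsilon,1].\tag{7}$$
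Then
$$\sum_{i=1}^Nq_i\le\frac{1+1/\epsilon}{\mathbb P\big((Z,\chi_{d-k+1})\in S\big)},$$
where $Z\sim N(0,I_k)$ is independent of $\chi_{d-k+1}$.

**PROOF of Lemma 2.** Take a standard Gaussian matrix with $d+1$ rows. Split it into $G'$, with $k$ rows, and $G''$, with $d-k+1$ rows. Put
$$p_i=G'w_i,\qquad y_i=G''w_i,\qquad \kappa_{il}=\langle w_i,w_l\rangle.$$
Let $\Pi_i$ be the orthogonal projection onto $y_i^\perp$. This space has dimension $d-k$ almost surely.

Fix $i$ and write $w_l=\kappa_{il}w_i+w_l'$. Then
$$\big(p_l+\kappa_{il}(x-p_i),\ |\Pi_iy_l|\big)=\big(\kappa_{il}x+G'w_l',\ |\Pi_iG''w_l'|\big).\tag{8}$$
The family $(G'w_l',G''w_l')_l$ is independent of $(p_i,y_i)$. So, given $(p_i,y_i)$, the family (8) has exactly the law of $(P_l,|Y_l|)_l$ given $P_i=x$ and $Y_i=0$.

Let $A_i$ be the event that $(p_i,|y_i|)\in S$ and that (8) lies outside $K$ for all $l<i$. We have shown that
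$$\mathbb P(A_i)=q_i\,\mathbb P\big((Z,\chi_{d-k+1})\in S\big).$$

Suppose that $A_l$ and $A_i$ both occur, with $l<i$. If $\kappa_{il}\ge-\epsilon$, then (7) puts $(p_l+\kappa_{il}(x-p_i),|y_l|)$ in $K$. Since $|\Pi_iy_l|\le|y_l|$, the point (8) is also in $K$. This contradicts $A_i$, so $\kappa_{il}<-\epsilon$.

We finish with the simplex bound of Rankin (1955). If $M\geq1$ of the events occur, the sum of the corresponding $w_i$ has squared length at most $M-\epsilon M(M-1)$. Hence $M\le1+1/\epsilon$, and so $\sum_i\mathbb P(A_i)\le1+1/\epsilon$. $\blacksquare$

We will also use the following observation. The genes counted by $D$ that have $\hat\rho(i,0)\le0$ have pairwise negative sample correlations. There are therefore at most $d+1$ of them.

**PROOF of Theorem 3.** Let gene 0 be uncorrelated with the other genes in the collection. The angle $\alpha$ between $x_i$ and $x_0$ is then independent of $(x_l)_{l\neq0}$. Its distribution function $F_d$ has density proportional to $\sin^{d-2}\alpha$. Let $Q_d$ be the distribution function of $\ell=|x_i|\sim\chi_d$.

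Choose $L=L(\gamma)$ so large that, for large $n$, the expected number of genes with $\alpha<1/L$ or $\ell/\sqrt d\notin[1/L,L]$ is at most one. Fix $\alpha\in[1/L,\pi/2)$ and $\ell\in[\sqrt d/L,L\sqrt d]$. Apply Lemma 2 with $w_i=v_i$, $k=1$, $x=\ell$, $\epsilon=1/d$, and
$$K=\{(p,s):s<p\tan\alpha\},\qquad S=\{(p,s):\epsilon\ell<p\le\ell,\ s<(p-\epsilon\ell)\tan\alpha\}.$$
Condition (7) holds because $\kappa(\ell-p)\ge-\epsilon\ell$. Given $(\alpha,\ell)$, gene $i$ is counted with probability at most $q_i$.

Shift $p$ by $\epsilon\ell$, and use the independence of the length and direction of a Gaussian vector in $\mathbb R^{d+1}$. This gives
$$\mathbb P\big((Z,\chi_d)\in S\big)\ge e^{-\epsilon\ell^2}F_{d+1}(\alpha)\,Q_{d+1}((1-\epsilon)\ell).$$

The density of $F_{d+1}$ at $\phi$ is at least $\sin\phi$ times that of $F_d$, and the latter is nondecreasing on $[0,\pi/2]$. Hence $F_{d+1}(\alpha)\ge\frac12\sin(\alpha/2)F_d(\alpha)$. Also $Q_d(a\ell)\ge a^dQ_d(\ell)$ for $0<a\le1$, so
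$$Q_{d+1}((1-\epsilon)\ell)\ge Q_d\big((1-\epsilon)^{3/2}\ell\big)\,\mathbb P\big(|Z|\le(1-\epsilon)\sqrt\epsilon\,\ell\big)\ge c_LQ_d(\ell)$$
for a constant $c_L>0$. Therefore
$$\sum_iq_i\le\min\Big\{m,\frac{C_Ld}{F_d(\alpha)Q_d(\ell)}\Big\}\le C_Ld\,\min\Big\{m,\frac1{F_d(\alpha)}\Big\}\min\Big\{m,\frac1{Q_d(\ell)}\Big\}.$$

When we integrate over $(\alpha,\ell)$, the variables $F_d(\alpha)$ and $Q_d(\ell)$ are independent and uniform. Thus
$$\mathbb ED\le d+2+C_Ld(1+\log m)^2,$$
and Lemma 1 completes the proof. $\blacksquare$

### 5.2 Comparison With the Star

A *type* is a quadruple $\tau=(\xi,\mu,h,r)$ with $\xi,r>0$ and
$$-h\le\mu\le\xi\Delta/\sqrt{1-\Delta^2}.$$
When $\Delta=1$ we allow $\mu=\infty$. For $p=(p_0,p_1)\in\mathbb R^2$ and $s\ge0$, put
$$\Psi_\tau(p,s)=rp_1-(\mu+h)\Big\{\sqrt{(\mu+p_0)^2+p_1^2+s^2}-(\mu+p_0)\Big\}.$$
At $\mu=\infty$ we use the limit $rp_1-(p_1^2+s^2)/2$. The function $\Psi_\tau(p,s)$ is jointly continuous, concave in $(p,s)$, and nonincreasing in $s$. It is positive at $((h,r),0)$.

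For finite $\mu$, put $a=(\mu+h,r,0)$ and $y=(\mu+p_0,p_1,s)$, and let $e_0$ be the first coordinate vector. Then
$$\Psi_\tau(p,s)=\langle a,y\rangle-\langle a,e_0\rangle|y|.\tag{9}$$
So $\Psi_\tau>0$ means that $a$ is more highly correlated with $y$ than with $e_0$.

Write $W(p,s)=\frac12|p|^2+I(s)$. The next lemma supplies the point around which we will place the set $S$ of Lemma 2.

**LEMMA 3.** For every type $\tau$ and every $\eta>0$, there are $p\in\mathbb R^2$ and $s>0$ such that
$$\Psi_\tau(p,s)>0,\qquad\Psi_\tau((h,r),s)>0,\qquad\min\{\gamma,W(p,s)\}-R(\xi,h,r)\le\Lambda+\eta.$$

**PROOF of Lemma 3.** It is enough to obtain weak inequalities with $\eta=0$. By concavity, moving $(p,s)$ slightly towards $((h,r),0)$ then makes the first two inequalities strict.

For finite $\mu$, put $P=p+(\mu,0)$ and $\cot\alpha=(\mu+h)/r$. By (9), the first inequality says that $(P,s)$ lies in the circular cone of half-angle $\alpha$ about $(\mu+h,r,0)$. The second says that $s\cos\alpha\le r$.

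*Case 1: $\mu\le0$ or $\mu+h=0$.* Take $P=(\mu+h,r)\cos\alpha$ and $s=r$. Both conditions hold, and
$$W(p,s)-\tfrac12h^2-I(r)=\mu(\mu+h)(1-\cos\alpha)\le0\le\Lambda.$$

*Case 2: $0<\mu<\infty$ and $\mu+h>0$.* Use orthonormal coordinates $(P_1,P_2)$ in which the axis of the cone is the first direction and $(\mu,0)$ becomes $(\mu\cos\alpha,\mu\sin\alpha)$. For $0<\theta<\cot^2\alpha$, the function
$$W+\tfrac\theta2\,\big[P_2^2+s^2-P_1^2\tan^2\alpha\big]$$
has unconstrained minimum $J_\theta(\mu,\alpha)$. It is attained at
$$P_1=\frac{\mu\cos\alpha}{1-\theta\tan^2\alpha},\qquad P_2=\frac{\mu\sin\alpha}{1+\theta},\qquad s^2=\frac1{1+\theta}.$$
At this point the bracket tends to $1$ as $\theta\to0$ and to $-\infty$ as $\theta\to\cot^2\alpha$, so it vanishes for some $\theta$. The bracket is nonpositive on the cone. Hence the minimum of $W$ over the cone equals $J=J(\mu,\alpha)$. Let $(P^*,s^*)$ attain it.

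Put $r^*=s^*\cos\alpha$. If $r\ge r^*$, this minimizer satisfies both conditions, and (3) gives the third.

Otherwise let $\omega=r/r^*<1$, and define $h^*$ by $\mu+h=\omega(\mu+h^*)$. The pairs $(h,r)$ and $(h^*,r^*)$ have the same $\alpha$. Take $s=\omega s^*$, so that $s\cos\alpha=r$. Then
$$I(s)-I(r)=\tfrac12\omega^2s^{*2}\sin^2\alpha+\log\cos\alpha\le I(s^*)-I(r^*).\tag{10}$$

We next choose $P$, with $(P,s)$ in the cone, such that
$$|P-(\mu,0)|^2-h^2\le|P^*-(\mu,0)|^2-h^{*2}.\tag{11}$$
If $h^*\le0$, then $h\le h^*$ and $P=P^*$ will do. If $h^*>0$, take $P=\omega P^*$ and consider
$$f(t)=|tP^*-(\mu,0)|^2-\{t(\mu+h^*)-\mu\}^2.$$
Membership in the cone gives
$$|P^*|\ge s^*\cot\alpha\ge r^*\cot\alpha=\mu+h^*.$$
Thus $f$ is convex, and $f(1)\ge(|P^*|-\mu)^2-h^{*2}\ge0=f(0)$. It follows that $f(\omega)\le f(1)$, which is (11).

By (10) and (11), $W(p,s)-R(\xi,h,r)\le J-R(\xi,h^*,r^*)$. Therefore
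$$\min\{\gamma,W\}-R(\xi,h,r)\le\min\{\gamma,J\}-\min\{R(\xi,h,r),R(\xi,h^*,r^*)\}\le\Lambda.$$

*Case 3: $\mu=\infty$, so that $\Delta=1$.* Choose $\theta>0$ with $r^2=(1+\theta)/\{\theta(2+\theta)\}$. Take $p=(0,\theta r/(1+\theta))$ and $s^2=1/(1+\theta)$. Then $(p_1-r)^2+s^2=r^2$, so both conditions hold. Also
$$W(p,s)=\frac12\Big\{\log(1+\theta)-\frac{\theta^2r^2}{1+\theta}\Big\}.\tag{12}$$
In (3), take $\xi=1$ and $h=0$, and let $\lambda\to1$. Then $J_\theta$ tends to (12). Hence $\min\{\gamma,W\}-I(r)\le\Lambda(\gamma,1)$. $\blacksquare$

**PROOF of Theorem 1.** By Section 4 and Lemma 1, it remains to show that $H\le e^{n\Lambda+o(n)}$.

Number the genes so that $\lambda_1\ge\lambda_2\ge\cdots$. At most one gene with $\lambda_i=1$ is counted by $D$, and at most $d+1$ genes with $\hat\rho(i,0)\le0$ are counted. Choose $L$ so that the box
$$B=\{(\xi,h,r):1/L\le\xi,r\le L,\ |h|\le L\}$$
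satisfies $m\pi(B^c)\to0$. Apart from a contribution of $d+2+o(1)$ to $\mathbb ED$, we need only count genes whose type lies in the compact set $\mathcal T$ of types with $(\xi,h,r)\in B$.

Fix $\eta>0$. For $\tau=(\xi,\mu,h,r)\in\mathcal T$, take $(p_\tau,s_\tau)$ from Lemma 3. Write $W_\tau=W(p_\tau,s_\tau)$ and $R_\tau=R(\xi,h,r)$. Let $E_\tau$ be the segment from $p_\tau$ to $(h,r)$. By concavity and monotonicity, $\Psi_\tau>0$ on $E_\tau\times[0,s_\tau]$.

By continuity, there are $\delta>0$ and a neighborhood $O_\tau$ of $\tau$ in $\mathcal T$ such that every $\tau'=(\xi',\mu',h',r')\in O_\tau$ has three properties:

1. $\Psi_{\tau'}>0$ on $K=\{(p,s):\operatorname{dist}(p,E_\tau)\le4\delta,\ s\le s_\tau\}$;
2. $|(h',r')-(h,r)|\le\delta$;
3. $R(\xi',h',r')\ge R_\tau-\eta$.

Cover $\mathcal T$ by finitely many of these neighborhoods. The cover depends on neither $n$ nor $\Sigma$.

Fix a member $O_\tau$ of the cover and a point $(\xi',h',r')\in B$. Compute the $\mu_i$ in (1) at $\xi'$, and let $\mathcal I$ be the set of genes with $(\xi',\mu_i,h',r')\in O_\tau$. For $i\in\mathcal I$, condition on its triple being $(\xi',h',r')$. By rotation invariance, we may take $e_0$ to be the first coordinate vector and $Gw_i/\sqrt d=(h',r',0,\dots,0)$.

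Suppose that some $l<i$ in $\mathcal I$ has $(P_l,|Y_l|)\in\sqrt d\,K$, in the notation of Lemma 2 with $k=2$. Put
$$a=\mu_ie_0+Gw_i/\sqrt d,\qquad y=\mu_ie_0+Gw_l/\sqrt d.$$
By property 1 and (9), $\langle a,y\rangle>\langle a,e_0\rangle|y|$. We have $\mu_l\ge\mu_i$ and $\langle a,e_0\rangle\ge0$. By the triangle inequality, the strict inequality therefore persists when $(\mu_l-\mu_i)e_0$ is added to $y$. So $\hat\rho(i,l)>\hat\rho(i,0)$, and gene $i$ is not counted.

Now let $S=\{(p,s):|p-p_\tau|\le\delta,\ s\le s_\tau\}$. Choose $\epsilon\in(0,1]$ so that $\epsilon$ times the length of $E_\tau$ is at most $\delta$. By property 2, condition (7) holds with $x=(h',r')$. Moreover,
$$\mathbb P\big((Z,\chi_{d-1})\in\sqrt d\,S\big)\ge e^{-dW_\tau-o(d)}.$$
Apply Lemma 2 to the genes in $\mathcal I$, with $x$, $K$ and $S$ scaled by $\sqrt d$. We obtain
$$\sum_{i\in\mathcal I}\mathbb P\big(i\text{ is counted}\mid \text{its triple is }(\xi',h',r')\big)\le\min\{m,e^{dW_\tau+o(d)}\},$$
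uniformly in $\Sigma$ and $(\xi',h',r')$.

We integrate this bound against $\pi$. By property 3, the points at which $\mathcal I$ is nonempty have probability at most $e^{-d(R_\tau-\eta)+o(d)}$. By Lemma 3, the contribution of $O_\tau$ to $\mathbb ED$ is therefore at most $e^{d(\Lambda+2\eta)+o(d)}$. Summing over the cover and letting $\eta\to0$ proves the theorem. $\blacksquare$

### 5.3 Evaluating the Exponent

**PROOF of Theorem 2.** (a) The supremum of (3) over $\gamma$ is the supremum of $J_\theta-R$. Fix $\lambda\in(0,1)$ and write $\nu_\lambda=\lambda^2/(1-\lambda^2)$. Let $\ell^2=(\mu+h)^2+r^2$, and define positive scalars $p,q$ by
$$p^2=\frac{\cot^2\alpha-\theta}{1+\theta},\qquad pq=\frac\theta{1+\theta}.$$
They range over all $p,q>0$ with $pq<1$. We have
$$J_\theta-R=1+\log\big(\ell\xi\sqrt{1+\theta}\,\sin\alpha\big)-\tfrac12\big\{\ell^2-2\sqrt{\nu_\lambda}\,\ell\xi\cos\alpha+(1+\nu_\lambda+\nu_\lambda q^2)\xi^2\big\}.$$
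Maximizing first over $\ell/\xi$ and then over $\ell\xi$ gives
$$\log\frac{\sqrt{1+\theta}\,\sin\alpha}{\sqrt{1+\nu_\lambda+\nu_\lambda q^2}-\sqrt{\nu_\lambda}\cos\alpha}=\log\frac{\sqrt{1-\lambda^2}}{F(p,q)},$$
where
$$F(p,q)=A-\lambda\sqrt{p(p+q)},\qquad A=\sqrt{(1+p^2)(1+\lambda^2q^2)}.$$

Since $A\ge p+\lambda q$, we have $F\ge(1-\lambda)p+\lambda q/2$. So $F$ attains a minimum on $p,q\ge0$. Its smallest value on the axes is $\sqrt{1-\lambda^2}$, taken at $(\sqrt{\nu_\lambda},0)$, and there $\partial F/\partial q=-\lambda/2$. The minimum is therefore interior, and it satisfies
$$\frac{Ap}{1+p^2}=\frac{\lambda(2p+q)}{2\sqrt{p(p+q)}},\qquad\frac{A\lambda^2q}{1+\lambda^2q^2}=\frac{\lambda p}{2\sqrt{p(p+q)}}.$$

Put $z=p/q$. The product and the quotient of these equations give
$$pq=\frac{2z+1}{4(z+1)}<1,\qquad\frac1{\nu_\lambda}=\frac{3+6/z+2/z^2}{2(z+1)}.$$
The last expression decreases strictly from $\infty$ to $0$, so it determines $z$. Substituting into the first stationarity equation yields
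$$F^2=\frac{\lambda^2(2z+1)(3z+4)^2}{16z^2(z+1)^2}.$$
Hence the maximum of $J_\theta-R$ at this $\lambda$ is $\log b(\lambda)$, with $b$ given by (4).

Next,
$$\frac{d}{dz}\log b^2=\frac{3z^3+12z^2+12z+4}{(z+1)(2z+1)(3z+4)(3z^2+6z+2)}>0.$$
This derivative equals $1/2$ at zero, and $z\sim\lambda$ as $\lambda\to0$. Also $b^2\to4/3$ as $z\to\infty$. These facts prove the upper bound and the stated properties of $b$.

For $\Delta<1$, the maximum is attained at $\lambda=\Delta$, so equality holds once $\gamma$ exceeds the corresponding $J_\theta$. For $\Delta=1$, use Case 3 of Lemma 3 with $\theta=1$ and $r^2=2/3$. There $W-I(r)=\frac12\log\frac43$, so equality holds for $\gamma\ge W=\frac12(\log2-\frac13)$.

(b) The first half was proved in Section 4. For the second, note that $\Lambda\le\gamma$ always, and suppose that $\Lambda=\gamma$. Then there is a sequence in (3) with $(\xi,h,r)\to(1,0,1)$ and $\liminf J\ge\gamma$. Along a subsequence, $\mu$ converges to some $\bar\mu\in[0,\sqrt\nu]$.

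Fix $\eta>0$. At the limiting type there is a point with $\Psi>0$ and $W\le\gamma_0(\Delta)+\eta$:

- If $\bar\mu=0$, take $p_0=0$, $s=1$ and a small $p_1>0$.
- If $0<\bar\mu<\infty$, perturb the minimizer in Case 2 of Lemma 3, and use that $\gamma_0$ is increasing.
- If $\bar\mu=\infty$, perturb the point in Case 3, and use (12) with $r=1$.

By continuity, this point eventually lies in the cones of the sequence. Since $J$ is the minimum of $W$ over the cone, $\gamma\le\gamma_0(\Delta)+\eta$. Thus $\gamma>\gamma_0(\Delta)$ implies $\Lambda<\gamma$. The statement about $\mathbb EV$ follows from Theorem 1(a). $\blacksquare$

## 6 Other issues

Resampling need not reveal leakage. In the examples of Section 4, multiply each sample by an independent random sign, which is the one-sample analogue of permuting labels. The mean of the signs tends to zero, and the noise has the same law as before. With probability tending to one, all scores are then below $c$ and no gene is called. An estimate based on the median number of resampled calls therefore reports no false positives. Yet when $\gamma<\gamma_0(\Delta)$, the false discovery proportion in the full star tends to one.

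The theorems are unchanged if the neighborhoods are restricted to $\rho\ge0$, or if their size is capped at any value of two or more. Such restrictions can only lower $U_i$, and the examples need only positively correlated pairs.

A cutoff on $\rho$ is different. If it exceeds $\Delta$ by a fixed margin and $n/\log m$ is large enough, uniform convergence of the sample correlations prevents leakage. This is the mechanism behind the modified statistic of Tibshirani and Wasserman. Our upper bounds apply with any cutoff, but our lower bounds are for the statistic without one.

We have not treated neighborhoods built from raw two-sample correlations, which contain the treatment effect. The factors $e^{o(n)}$ are not quantified, so Table 1 should not be read as a finite-sample prediction. We do not know the best polynomial factor in Theorem 3. Finally, Lemma 2 uses the randomness of the samples, and it gives no new bound on the kissing number itself.
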